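# Unit-Edged Weights and the Cardinality Jumps of Knapsack Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite set of positive integers is *unit-edged* if every 0–1 knapsack polytope with weights from the set remains integral when a cardinality constraint is added. A necessary condition, the pair test, is that the difference of any two weights equals their greatest common divisor. The test is known to be sufficient for three weights and insufficient for four. We ask how many weights a unit-edged set can have, and show that it can have arbitrarily many. A set of integers has a unit-edged translate if and only if it satisfies a divisibility condition on four elements at a time. Among its translates that pass the pair test, all but at most the two smallest are unit-edged. The maximum size of a unit-edged subset of $\{1,\dots,N\}$ lies between constant multiples of $(\log N/\log\log N)^{1/3}$ and $\log N/\log\log N$. We also measure how far the pair test can err. For $q\ge3$ arbitrary weights, let $J$ be the largest change of cardinality along an edge, and let $J_2$ be the largest change that two of the weights can produce. Then $J\le(q-1)J_2-1$. This bound is attained for every $q\ge4$ and every value of $J_2$ with no prime factor below $q$, including $J_2=1$. In contrast, $J=J_2$ if the smallest weight is at least $q$ times the squared spread of the weights.

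*Subject classifications:* Programming: integer: theory: cardinality slices of knapsack polytopes; Mathematics: combinatorics: Hilbert and Graver bases.

*Area of review:* Optimization.

*Keywords:* knapsack polytope; cardinality constraint; adjacency; Graver basis.

## 1 Introduction

A capacitated resource often limits the number of items it serves as well as their total weight. The count can be imposed before the knapsack constraint is convexified, or afterwards. In a Dantzig–Wolfe decomposition, this is the choice between placing it in the pricing problem and placing it in the master. The second option leaves the knapsack polytope and its algorithms untouched, but it is weaker in general. If the count changes by two or more along an edge of the polytope, a cardinality constraint can cut that edge in a fractional point.

Anjum, Desai and Murthy (2026) meet this issue when they describe the levels of cardinality-indexed formulations. They call a set of weights *unit-edged* if no knapsack polytope with these weights has such an edge, whatever the multiplicities and the capacity. They show that any two weights of a unit-edged set differ by their greatest common divisor, and that this pair test settles the matter for up to three weights. The set $\{30,36,40,45\}$ passes the test and is not unit-edged. For larger sets they give a finite test through Graver bases, which they apply to sets of up to five weights.

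Each additional weight must therefore satisfy a divisibility condition with every other weight, and new obstructions appear with the fourth. It is not evident that these conditions can be met indefinitely. We take up two questions. How many distinct weights can a unit-edged set contain? When the pair test gives the wrong answer, how wrong can it be? The treatment is entirely theoretical.

### 1.1 Contributions

*Sets of every size.* Unit-edged sets exist with any number of elements, and we determine exactly which patterns of differences they can have. The translates of a pattern that pass the pair test, if there are any, form an arithmetic progression. Only its first two members can fail to be unit-edged, regardless of the number of weights (Theorems 2 and 3). The reason is that the weights of a set passing the pair test have distinct 2-adic valuations. This turns an error term that would grow with the number of weights into a geometric series. As a consequence, the maximum size of a unit-edged subset of $\{1,\dots,N\}$ is $(\log N)^{\Theta(1)}$ (Theorem 4).

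*The error of the pair test.* For an arbitrary set $W$ of $q\ge3$ weights, we compare the largest change of count along an edge, $J(W)$, with
$$J_2(W)=\max_{a,b\in W}\frac{|a-b|}{\gcd(a,b)}.$$
We prove $J_2\le J\le(q-1)J_2-1$ (Theorem 1). The lower bound is attained whenever $\min W\ge q(\max W-\min W)^2$ (Theorem 2). The upper bound is attained for every $q\ge4$ and every value of $J_2$ without a prime factor below $q$ (Theorem 5). Thus the worst case among $q$ weights that pass the pair test is exactly $q-2$. The three-weight theorem and the four-weight counterexample of Anjum et al. are the first two cases of this formula.

*No restriction on shape.* After a shift and a scaling, unit-edged weights approximate any real vector. Hence every nonempty level of every knapsack with at least two items is also a level of a knapsack with unit-edged weights (Proposition 1).

### 1.2 Related Literature

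The closest work is Sections EC.4 and EC.5 of Anjum et al. (2026), summarized above. It builds on the adjacency criterion of Geist and Rodin (1992) and on Graver bases (Graver, 1975). For a single row, Graver bases are the primitive partition identities of Diaconis et al. (1996). Hojny and Roy (2024) report that knapsack constraints with few distinct weights are common in benchmark models.

Sets that pass the pair test are known in number theory. Heath-Brown (1984) used them to prove that infinitely many pairs of consecutive integers have the same number of divisors. Heath-Brown (1987) estimated how large their elements must be; see also Balog et al. (1990). The connection with knapsack polytopes appears to be new.

Our upper bound on $J$ is an application of the height bound for Hilbert bases of Liu et al. (1993); see also Ewald and Wessels (1991). That bound is known to be asymptotically attained by general cones, as Henk et al. (2022) recall. Our extremal examples must arise from a single knapsack row and respect a condition on every pair of weights. They use rectangular simplices, whose failure to be normal is studied by Bruns and Gubeladze (1999).

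Translates of a fixed pattern are studied as shifted numerical semigroups. Conaway et al. (2018) describe their minimal presentations once the shift exceeds the squared spread, and Howard and O'Neill (2022) describe their Graver bases for three generators. Both papers concern knapsack equations, whereas edges are governed by the inequality.

*Relation to prior results.* We regard Theorems 2, 3 and 5 as the main new results, together with the existence of unit-edged sets of every size. Lemma 1 is a quantitative form of Theorem EC.5(a) of Anjum et al. The two estimates in Theorem 4 have the orders known for sets passing the pair test. We claim no novelty for the arithmetic behind them, and include it because we need control of the least common multiple of the differences.

**Table 1:** The results, their hypotheses and their origins.

| Result | Hypothesis | Origin |
|---|---|---|
| $J_2\le J\le(q-1)J_2-1$ (Thm. 1) | $q\ge3$ | application of Liu et al. (1993) |
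| $J=J_2$ (Thm. 2a) | $\min W\ge q\cdot\text{spread}^2$ | new |
| Unit-edged (Thm. 2b) | pair test; $\min W$ above twice the lcm of the differences | new |
| Classification of patterns (Thm. 3) | at least two weights | new |
| Number of weights (Thm. 4) | $N$ large | lower bound new for unit-edged sets; arithmetic after Heath-Brown (1987) |
| Upper bound attained (Thm. 5) | $q\ge4$; $J_2$ has no prime factor below $q$ | new, except $q=4$, $J_2=1$ |

*Organization.* Section 2 translates edges into integer vectors. Section 3 bounds the jump, and Section 4 gives conditions under which pairs determine it. Section 5 constructs unit-edged sets. Section 6 proves that the bound is sharp and draws consequences for formulations, and Section 7 concludes.

## 2 Model and Irreducible Exchanges

Let $W=\{w_1,\dots,w_q\}$ be a set of $q\ge2$ positive integers. A *block over $W$* consists of a finite set $K$ of items with weights $d_k\in W$ and an integer capacity $u\ge0$. Its feasible set is $Y=\{x\in\{0,1\}^K: d(x)\le u\}$, where $d(x)=\sum_kd_kx_k$. We write $|x|=\sum_kx_k$, identify sets with their incidence vectors, and call $X_\ell=\{x\in Y:|x|=\ell\}$ the *level* $\ell$.

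**Definition 1.** The *jump* $J(W)$ is the supremum of $|x|-|x'|$ over all edges $[x,x']$ of $\operatorname{conv}Y$ and all blocks over $W$. The set $W$ is *unit-edged* if $J(W)=1$. It is *special* if $J_2(W)=1$, or equivalently if $a-b$ divides $a$ for all distinct $a,b\in W$.

Thus the special sets are those that pass the pair test. Both properties are inherited by subsets. We write $D=\max W-\min W$ for the *spread* and $L$ for the least common multiple of the differences of distinct weights. Neither changes when $W$ is translated.

An *exchange* is a nonzero vector $z\in\mathbb Z^q$. We view it as a multiset with $z_i$ *positive items* of weight $w_i$ if $z_i>0$, and $-z_i$ *negative items* of weight $w_i$ if $z_i<0$. Its count is $\kappa(z)=\sum_iz_i$, and its weight is $w(z)=\sum_iw_iz_i$. We write $v\sqsubseteq z$ if each $v_i$ lies between $0$ and $z_i$. Here and below, "between" includes the endpoints.

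A *witness* for $z$ is an integer vector $v\sqsubseteq z$ with $v\notin\{0,z\}$ whose weight lies between $0$ and $w(z)$. If $v$ is a witness, so is $z-v$. An exchange is *irreducible* if it has no witness. If $z$ is irreducible, so is $-z$.

**Lemma 1.** *$J(W)$ is the supremum of $\kappa(z)$ over the irreducible exchanges $z$.*

*Proof.* Let $[S,T]$ be an edge with $|S|\ne|T|$. If $S\setminus T$ and $T\setminus S$ contained items of equal weight, swapping them would give two other feasible sets with the same midpoint. So they do not, and these two sets are the positive and negative items of an exchange $z$ with $\kappa(z)=|S|-|T|$. Suppose that $z$ has a witness, with positive items $A$ and negative items $B$. Then $(S\setminus A)\cup B$ and $(T\setminus B)\cup A$ have weights between $d(S)$ and $d(T)$. They are feasible, differ from $S$ and $T$, and have the same midpoint, a contradiction.

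Conversely, let $z$ be irreducible, and replace it by $-z$ if necessary so that $w(z)\ge0$. Form a block from its positive items $S$ and negative items $T$, with $u=d(S)\ge d(T)$. Every set $X\notin\{S,T\}$ has weight $d(T)+w(v)$ for some $v\sqsubseteq z$ with $v\notin\{0,z\}$. Hence, if $X$ is feasible, then $d(X)<d(T)$.

Write $\frac12\mathbf 1$ as a convex combination of feasible sets. The coefficient of $S$ is at most $\frac12$, because $S\neq\emptyset$. If a set other than $S$ and $T$ occurred, the average weight would be less than $\frac12(d(S)+d(T))=d(\frac12\mathbf1)$. So only $S$ and $T$ occur, and $[S,T]$ is an edge. □

**Example 1** (Anjum et al., 2026). For $W=\{30,36,40,45\}$, the exchange $z=(9,-4,-2,-1)$ has count 2 and weight 1. If it had a witness, it would have one of weight 0. Reduction modulo 5, 3 and 2 shows that the last three entries of such a vector vanish, and then so does the first. Hence $J(W)\ge2$, although $W$ is special.

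## 3 Bounding the Jump by Pairs of Weights

For $i\neq j$, let $c_{ij}$ be the exchange with entries $w_j/g$ in position $i$ and $-w_i/g$ in position $j$, where $g=\gcd(w_i,w_j)$. It has weight 0 and count $(w_j-w_i)/g$, and it is irreducible. Therefore $J(W)\ge J_2(W)$ for every $q\ge2$. In particular, unit-edged sets are special.

**Theorem 1.** *If $q\ge3$, then $J_2(W)\le J(W)\le(q-1)J_2(W)-1$.*

*Proof.* Let $z$ be irreducible. We bound the absolute value of $\kappa(z)$, so we may assume $w(z)\ge0$. Let $C$ be the intersection of a closed orthant containing $z$ with the halfspace $\{x:w(x)\ge0\}$. Then $z$ is not the sum of two nonzero integer points of $C$, since either summand would be a witness.

The extreme rays of $C$ are generated by unit vectors and by vectors $c_{ij}$. These have counts of absolute value at most $J_2$. By Carathéodory's theorem, $z=\sum_{i=1}^m\lambda_ir_i$ with linearly independent generators $r_i$, rational $\lambda_i>0$ and $m\le q$. If some $\lambda_i\ge1$, then $z=r_i$, and the bound holds. Otherwise it suffices to show that $\sum_i\lambda_i<q-1$. This is the height bound of Liu et al. (1993), whose argument we recall.

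The claim is clear if $m<q$. Let $m=q$ and $\mu_i=1-\lambda_i\in(0,1)$, and suppose that $\sum_i\mu_i\le1$. Let $n$ be the least common denominator of the $\lambda_i$, and let $\{\cdot\}$ denote the fractional part. For an integer $k$, we have $\{k\lambda_i\}>\lambda_i$ exactly when $0<\{k\mu_i\}<\mu_i$. This happens for at most $n\mu_i-1$ residues $k$ modulo $n$.

Summing over $i$, at least $q\ge3$ residues satisfy $\{k\lambda_i\}\le\lambda_i$ for all $i$. Choose one other than 0 and 1. Then $v=\sum_i\{k\lambda_i\}r_i$ and $z-v$ are nonzero integer points of $C$, a contradiction. □

**Corollary 1.** *A special set of $q\ge3$ weights has jump at most $q-2$.*

For $q=3$ this is Theorem EC.6 of Anjum et al., which they prove by an analysis of sign patterns.

## 4 When Pairs Decide the Jump

Let $z$ be an exchange with count $n\ge2$. Set aside its $n$ heaviest positive items, and call them *singles*. The remaining positive items are as numerous as the negative items. Sort both lists by weight and match them in order.

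A matched pair with positive weight $a$ and negative weight $b$ is *descending* if $a<b$. Its *type* is then $(a,b)$, and its *deficit* is $b-a$. Adding a descending pair to a multiset preserves the count and lowers the weight by the deficit. Let $\Theta$ be the total deficit of the descending pairs.

**Lemma 2.** *Let $z$ be irreducible with count $n\ge2$.*

*(a) The types of descending pairs are the edges of a forest on $W$. In particular, there are at most $q-1$ of them.*

*(b) $\Theta>n\min W-D$, and $\Theta>na-D$ for every type $(a,b)$.*

*Proof.* (a) No weight occurs in both lists. As the sorted lists are traversed, each new type involves a weight that has not occurred before, so it closes no cycle.

(b) We first show that $w(z)<D$. Suppose that $w(z)\ge D$. Start with one single and add the descending pairs one at a time. The weight starts positive and falls by at most $D$ in each step. It ends at most at $w(z)$, because the omitted singles and pairs have positive weight. So at some stage it lies in $[0,w(z)]$. The multiset at that stage has count 1 and is a witness, a contradiction.

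The singles have total weight at most $w(z)+\Theta<D+\Theta$. Each of them weighs at least as much as any matched positive item, and at least $\min W$. □

Both parts of the next theorem use descending pairs to cancel the weight of a few positive items exactly.

**Theorem 2.** *(a) If $\min W\ge qD^2$, then $J(W)=J_2(W)$.*

*(b) If $W$ is special and $\min W>2L$, then $W$ is unit-edged.*

*Proof.* (a) Suppose that $z$ is irreducible with count $n>J_2$. Let $(a,b)$ be a type of largest total deficit, and call its pairs the *main pairs*. By Lemma 2, their total deficit exceeds $(2qD^2-D)/(q-1)\ge2D^2$. Put $\delta=b-a$ and $j=\delta/\gcd(a,b)$. Then $1\le j\le J_2<n$, and $\delta$ divides $ja$.

Break $j$ main pairs and keep their positive items, which weigh $ja$ in total. This uses up a deficit of $j\delta\le D^2$, so the remaining main pairs have a deficit above $D^2$.

Group the pairs of every other type into bundles of $\delta$ pairs. The deficit of a bundle is a multiple of $\delta$ and is at most $D^2$. The pairs of one type that are left over have a deficit below $D^2$. The bundles and the remaining main pairs therefore have total deficit at least
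$$\Theta-(q-1)D^2>na-D-(q-1)D^2\ge ja .$$

Take bundles for as long as their total deficit does not exceed $ja$. The amount still missing is a multiple of $\delta$. Either it is below $D^2$, or all bundles have been taken. In both cases the remaining main pairs can supply it. The result has count $j$ and weight 0, so it is a witness.

(b) Since $D$ divides both $\min W$ and $L$, we have $\min W\ge2L+D$. Suppose that $z$ is irreducible with count $n\ge2$.

*Step 1: bundle sizes.* Two weights with the same 2-adic valuation would have a difference of larger valuation, which could not divide them. So the valuations of the weights are distinct, and the valuation of a difference is the smaller of the two valuations. The valuation $\nu$ of $L$ is thus the second largest valuation of a weight.

For a type $f$ with deficit $\delta_f$ of valuation $\nu-h_f$, put $Q_f=L/2^{h_f}$. This is a multiple of $\delta_f$. If $h_f\le h$, both ends of $f$ have valuation at least $\nu-h$, and at most $h+2$ weights have this property. By Lemma 2(a), at most $h+1$ types have $h_f\le h$. The $k$-th smallest of the numbers $h_f$ is therefore at least $k-1$, and
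$$\sum_fQ_f<L\Big(1+\frac12+\frac14+\cdots\Big)=2L. \tag{1}$$

*Step 2: a starting multiset.* Call a type $f$ *large* if its total deficit is at least $Q_f$. Lemma 2(b) gives $\Theta>2L$, so by (1) some type is large. Let $e=(a,b)$ be a large type with $Q_e$ maximal, and write $\delta=\delta_e$.

Since $\delta$ divides both $a$ and $Q_e$, some integer $r$ with $0\le r<Q_e/\delta$ satisfies $r\delta\equiv a\pmod{Q_e}$. There are at least $r+1$ pairs of type $e$. Take $r$ of them and the positive item of one more. This multiset has count 1, and its weight $R=a-r\delta$ is a positive multiple of $Q_e$.

*Step 3: cancelling $R$.* Group the unused pairs of each type $f$ into bundles of deficit exactly $Q_f$. The deficit lost in this way is at most $Q_f-\delta_f$. For $f=e$, the broken pair loses a further $\delta$. By (1) and Lemma 2(b), the bundles have total deficit more than
$$(2a-D)-r\delta-2L\ge R .$$

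Only large types produce bundles, so every bundle has deficit $Q_e/2^i$ for some $i\ge0$. Take the bundles in nonincreasing order of deficit. Each deficit divides $R$ and all earlier deficits, so the running total cannot pass $R$ without equalling it. Adding these bundles to the multiset of Step 2 gives a witness with count 1 and weight 0. □

## 5 Unit-Edged Sets of Every Size

### 5.1 Patterns of Differences

Call a set $E=\{e_1,\dots,e_q\}$ of $q\ge2$ integers *compatible* if
$$\gcd(e_i-e_j,\ e_r-e_s)\ \text{ divides }\ e_i-e_r\qquad\text{whenever } i\ne j \text{ and } r\ne s. \tag{2}$$
By a *translate* of $E$ we mean a set $E+M$, with $M\in\mathbb Z$, whose elements are positive.

**Theorem 3.** *The following are equivalent: (i) some translate of $E$ is unit-edged; (ii) some translate of $E$ is special; (iii) $E$ is compatible. If they hold, the special translates are those with $M$ in one residue class modulo $L$, and all of them except possibly the two smallest are unit-edged.*

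*Proof.* The translate $E+M$ is special if and only if $M\equiv-e_i\pmod{e_i-e_j}$ for all $i\ne j$. By the Chinese remainder theorem, this system is solvable if and only if every two of its congruences are jointly solvable, which is condition (2). Its solutions then form one class modulo $L$. From the third special translate onward, the smallest element exceeds $2L$, so Theorem 2(b) applies. Finally, unit-edged sets are special. □

**Example 2.** The pattern $\{0,6,10,15\}$ has $L=180$, and its special translates start at $30,210,390,\dots$. The first is Example 1, so the exception in Theorem 3 cannot be dropped. The pattern $\{0,36,40,42,45,48\}$ has $L=5040$, and its special translates start at the positive multiples of 5040. Hence
$$\{15120,\ 15156,\ 15160,\ 15162,\ 15165,\ 15168\}$$
is a unit-edged set of six weights.

### 5.2 The Number of Weights

**Theorem 4.** *Let $U(N)$ be the maximum size of a unit-edged subset of $\{1,\dots,N\}$. There are constants $c,C>0$ such that, for all large $N$,*
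$$c\Big(\frac{\log N}{\log\log N}\Big)^{1/3}\le U(N)\le C\,\frac{\log N}{\log\log N}.$$
*In particular, there are unit-edged sets of every size $q\ge2$.*

*Proof.* *Upper bound.* In a special set, two weights with the same $p$-adic valuation $\alpha$ are distinct modulo $p^{\alpha+1}$. So at most $p-1$ weights share a valuation. The $i$-th smallest valuation is then at least $i/(p-1)-1$, and the $q$ valuations sum to at least $q^2/(2p)-q$. The estimates of Mertens and Chebyshev give
$$q\log N\ge\sum_i\log w_i\ge\sum_{p\le q}\Big(\frac{q^2}{2p}-q\Big)\log p=\frac{q^2}{2}\log q-O(q^2).$$

*Lower bound.* For large $q$, we construct a compatible set of $q$ integers with $\log D=O(q\log q)$. Then $\log L\le q^2\log D=O(q^3\log q)$. The third special translate is unit-edged by Theorem 3, and its elements are at most $3L+D\le4L$. This gives the claim.

*Step 1: small primes.* For a prime $p\le2q$, let $V_p=\lfloor(q-1)/(p-1)\rfloor+1$. Write $i=(p-1)\alpha+\beta$ with $\alpha\ge0$ and $1\le\beta\le p-1$, and require $e_i\equiv\beta p^\alpha\pmod{p^{V_p}}$. Then every power of $p$ that divides $e_i-e_j$, for $i\ne j$, also divides $e_i$.

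These requirements say that $e_i\equiv r_i\pmod H$ for certain distinct residues $0\le r_i<H$, where $H=\prod_{p\le2q}p^{V_p}$. We have $\log H=O(q\log q)$.

*Step 2: large primes.* Put $X=q^{130q}$. We choose $e_i=r_i+Hx_i$ successively, with $1\le x_i\le X$. Let $\mathcal P$ be the set of primes above $2q$ that divide a difference of two earlier terms. Then $|\mathcal P|\le q^2\log_2(2HX)\le q^4$. We require $e_i\not\equiv e_j\pmod p$ for all $j<i$ and $p\in\mathcal P$.

Each $p\in\mathcal P$ excludes $\nu_p<q$ residue classes for $x_i$. By Mertens' estimate,
$$\sum_{p\in\mathcal P}\frac{\nu_p}{p}\le q\Big(1+\sum_{2q<p\le q^4}\frac1p\Big)\le3q .$$
Since $\nu_p/p<\frac12$, it follows that $\prod_p(1-\nu_p/p)\ge\exp(-6q)$. Truncate inclusion–exclusion at the odd order $20q-1$. By Bonferroni's inequalities, the number of permitted values of $x_i$ is at least
$$X\Big(\exp(-6q)-\frac{(3q)^{20q}}{(20q)!}\Big)-(1+q|\mathcal P|)^{20q}\ \ge\ \tfrac12X\exp(-6q)-q^{120q}>0 .$$

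*Step 3: compatibility.* No prime $p>2q$ divides the differences of two distinct pairs. Otherwise, let $i$ be the largest index in the two pairs. Whether one or both pairs contain $i$, the prime divides a difference of terms preceding $e_i$, as well as some $e_i-e_j$ with $j<i$. Step 2 excludes this.

For distinct pairs, the greatest common divisor in (2) therefore has only prime factors up to $2q$. By Step 1, it divides both $e_i$ and $e_r$. For equal pairs, (2) is trivial. Finally, $D\le2HX$. □

### 5.3 Shapes

The divisibility conditions make unit-edged weights large, but they do not restrict the ratios of their differences.

**Proposition 1.** *(a) For every $x\in\mathbb R^q$ with $q\ge2$ and every $\varepsilon>0$, there are a unit-edged set $\{w_1,\dots,w_q\}$ and numbers $M$ and $\lambda>0$ such that $|w_i-M-\lambda x_i|<\varepsilon\lambda$ for all $i$.*

*(b) Every nonempty level $X_\ell$, with $\ell\ge1$, of a block with at least two items is level $\ell$ of a block on the same items whose weights are distinct and form a unit-edged set.*

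*Proof.* (a) Let $\{b_1,\dots,b_q\}$ be special. Choose a rational vector $x'$ within $\varepsilon/2$ of $x$ in each coordinate, such that the slopes $(x'_i-x'_j)/(b_i-b_j)$, for $i<j$, are pairwise distinct. Choose an integer $T>0$ that makes all $Tx'_i$ and all $\sigma_{ij}=T(x'_i-x'_j)/(b_i-b_j)$ integral.

Let $X$ be a large common multiple of the $b_i$ and of the nonzero differences of the $\sigma_{ij}$. Put $\lambda=XT$ and $e_i=b_i+\lambda x'_i$. Then
$$e_i-e_j=(b_i-b_j)R_{ij},\qquad R_{ij}=1+X\sigma_{ij}\neq0.$$
The $R_{ij}$ are coprime to $X$. They are also pairwise coprime, because every prime dividing a difference of two of them divides $X$.

So some integer $M_0$ satisfies $M_0\equiv0\pmod X$ and $M_0\equiv-e_i\pmod{R_{ij}}$ for all $i<j$. Since $b_i-b_j$ divides $b_i$ and $X$, the difference $e_i-e_j$ divides $M_0+e_i$. Thus $\{e_1,\dots,e_q\}$ has a special translate, and hence a unit-edged one by Theorem 3. For large $X$ we have $b_i<\varepsilon\lambda/2$, which gives the approximation.

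(b) Apply (a) to the vector of item weights with $\varepsilon=1/(2\ell)$, and use the capacity $\lfloor\ell M+\lambda(u+\frac12)\rfloor$. The new weight of an $\ell$-set $S$ differs from $\ell M+\lambda d(S)$ by less than $\lambda/2$, so the same $\ell$-sets are feasible. □

## 6 Sharpness of the Bound

**Theorem 5.** *Let $q\ge4$, and let $\gamma$ be a positive integer with no prime factor below $q$. Some set $W$ of $q$ weights has $J_2(W)=\gamma$ and $J(W)=(q-1)\gamma-1$. In particular, some special set of $q$ weights has jump $q-2$.*

The case $\gamma=1$ contains the main idea, and in that case all congruences modulo powers of $\gamma$ below can be ignored. Example 1 rests on the identity $\frac12+\frac13+\frac15=1+\frac1{30}$. We construct a similar identity with $q-1$ terms whose denominators produce the prescribed value of $J_2$.

### 6.1 The Construction

**Lemma 3.** *Let $m\ge2$ and $\rho>0$, and let $\beta_1,\dots,\beta_m$ be integers whose pairwise differences are coprime to $\gamma$. There is a compatible set $\{e_1,\dots,e_m\}$ with $e_j\equiv\beta_j\pmod\gamma$ such that the products $P_j=\prod_{i\ne j}(e_i-e_j)$ satisfy $|P_{j+1}|>\rho|P_j|$ for $2\le j<m$.*

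*Proof.* For $m=2$, take any two distinct integers in the given classes. Suppose that $e_1,\dots,e_{m-1}$ have been chosen. Their differences are coprime to $\gamma$. By Theorem 3, there are arbitrarily large $M\equiv-\beta_m\pmod\gamma$ for which $B=\{M+e_1,\dots,M+e_{m-1}\}$ is special. Put $e_m=-M$.

Adding $M$ to the enlarged set gives $B\cup\{0\}$, and adding $\operatorname{lcm}(B)$ to that gives a special set. So the enlarged set is compatible. As $M\to\infty$, each old $|P_j|$ is multiplied by $(1+o(1))M$, while $|P_m|=(1+o(1))M^{m-1}$. Since $m\ge3$, all the inequalities hold for large $M$. □

*Proof of Theorem 5.* Let $m=q-1\ge3$.

*Step 1: residues.* Choose units $\beta_1,\dots,\beta_m$ modulo $\gamma$ whose pairwise differences are units and whose product is $-1$. It suffices to do this modulo each maximal prime power $p^\alpha$ dividing $\gamma$. Take $-1$, then $\lfloor(m-1)/2\rfloor$ pairs of mutually inverse units, and also $1$ if $m$ is even. Since $p>m$, all these can be chosen distinct modulo $p$.

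Let $e_j$ and $P_j$ be given by Lemma 3 with $\rho=2m\gamma$.

*Step 2: the weights.* Let $M\equiv0\pmod{\gamma^m}$ be a large integer for which the numbers $b_j=M+e_j$ form a special set. Let $t\equiv1\pmod{\gamma^m}$ be a large integer. Put
$$k_j=tb_j-\gamma,\qquad G=\prod_{j=1}^mk_j,\qquad w_0=G,\qquad w_j=G+\frac{\gamma G}{k_j}=\frac{G\,tb_j}{k_j}\quad(1\le j\le m).$$
The numbers $tb_j$ and $\gamma$ are coprime, so $k_j$ is coprime to both. A common divisor of $k_i$ and $k_j$ divides $t(b_i-b_j)$, and hence $tb_j$. So the $k_j$ are pairwise coprime. Moreover, $G\equiv\prod_j\beta_j\equiv-1\pmod\gamma$.

The fraction $w_j/w_0=tb_j/k_j$ is reduced, so the pair $w_0,w_j$ contributes exactly $\gamma$ to $J_2$. For $i,j\ge1$ we have $w_i/w_j=b_ik_j/(b_jk_i)$. Its numerator and denominator are both divisible by $b_j-b_i$, and they differ by $\gamma(b_j-b_i)$. This pair contributes at most $\gamma$. Hence $W=\{w_0,\dots,w_m\}$ has $J_2(W)=\gamma$.

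*Step 3: modular inverses.* Let $a_j$, with $0<a_j<k_j$, be the inverse of $\gamma G/k_j$ modulo $k_j$. Then $\sum_ja_j\gamma G/k_j$ is congruent to 1 modulo $G$ and exceeds 1. So
$$\gamma\sum_{j=1}^m\frac{a_j}{k_j}=s+\frac1G \tag{3}$$
for an integer $s\ge1$. Multiplying by $G$ shows that $\gamma$ divides $sG+1$, so $s\equiv1\pmod\gamma$. We now choose $M$ and $t$ so that $s=1$.

Modulo $k_j$ we have $k_i\equiv t(e_i-e_j)$, and hence $G/k_j\equiv t^{m-1}P_j$. The number $U_j=b_j^{m-1}/P_j$ is an integer because the $b_j$ form a special set. It satisfies
$$U_j\,\frac{G}{k_j}\equiv(tb_j)^{m-1}\equiv\gamma^{m-1}\pmod{k_j}.$$
Multiplying by $\gamma a_j$ gives $U_j\equiv\gamma^ma_j\pmod{k_j}$. Thus $\gamma^ma_j=U_j+r_jk_j$ for an integer $r_j$.

Modulo $\gamma^m$, the numbers $U_j$ and $k_j$ do not depend on $M$ or $t$, and $k_j$ is a unit. So $r_j$ is congruent modulo $\gamma^m$ to a constant $r_j^*$, and
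$$\frac{a_j}{k_j}=\Big\{\frac{U_j/k_j+r_j^*}{\gamma^m}\Big\}. \tag{4}$$

*Step 4: choosing $M$ and $t$.* For $2\le j\le m$, consider the real numbers $\tau$ with
$$0<\Big\{\frac{\tau/P_j+r_j^*}{\gamma^m}\Big\}<\frac1{m\gamma}. \tag{5}$$
They form a union of open intervals of length $\gamma^m|P_j|/(m\gamma)$, repeated with period $\gamma^m|P_j|$. By the choice of $\rho$, an interval for $j+1$ is longer than two periods for $j$, so it contains an interval for $j$. Start with an interval of positive numbers for $j=m$ and descend. This gives $\tau>0$ satisfying (5) for all $j\ge2$.

Let $M\to\infty$ through the values allowed in Step 2, and take $t\equiv1\pmod{\gamma^m}$ within $\gamma^m$ of $M^{m-2}/\tau$. Then $t\to\infty$ because $m\ge3$, and
$$\frac{U_j}{k_j}=\frac{b_j^{m-1}}{P_j(tb_j-\gamma)}\longrightarrow\frac{\tau}{P_j}.$$
By (4) and (5), for large $M$ we have $a_j/k_j<1/(m\gamma)$ for all $j\ge2$. Since $a_1/k_1<1$, the left side of (3) is below $\gamma+1$. Hence $1\le s\le\gamma$, and $s\equiv1\pmod\gamma$ forces $s=1$.

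*Step 5: the exchange.* Put $z_j=-(k_j-a_j)$ for $j\ge1$, and choose $z_0$ so that $\kappa(z)=m\gamma-1$. By (3),
$$w(z)=G\Big(m\gamma-1-\gamma\sum_j\frac{k_j-a_j}{k_j}\Big)=1 .$$
If $z$ had a witness, it would have a witness $v$ of weight 0. For $j\ge1$, the weight $w_j$ is a unit modulo $k_j$, and all other weights are divisible by $k_j$. So $k_j$ divides $v_j$. Since $|v_j|\le|z_j|<k_j$, all these entries vanish, and then so does $v_0$, a contradiction.

Thus $z$ is irreducible, and Lemma 1 gives $J(W)\ge m\gamma-1$. Theorem 1 gives equality. □

**Example 3.** The weights of Step 2 with $\gamma=1$, $b=(6,8,9,12)$ and $t=2$ have $k=(11,15,17,23)$. They form the special set
$$\{64515,\ 67320,\ 68310,\ 68816,\ 70380\}.$$
The exchange $(55,-22,-13,-11,-6)$ has count 3 and weight $-1$. It is irreducible by the argument of Step 5. This set therefore attains the bound of Corollary 1 for $q=5$.

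### 6.2 Consequences for Formulation Choice

The jump measures how much is lost when cardinality bounds are imposed after convexification.

**Corollary 2.** *Let $J=J(W)$. For every block over $W$ and all integers $\ell\le\ell'$,*
$$\operatorname{conv}Y\cap\{x:\ell\le|x|\le\ell'\}\ \subseteq\ \operatorname{conv}\{x\in Y:\ \ell-(J-1)\le|x|\le\ell'+(J-1)\}.$$
*No smaller nonnegative integer in place of $J-1$ works for all blocks over $W$.*

*Proof.* A vertex of the left side is either a vertex of $\operatorname{conv}Y$ or an interior point of an edge that crosses a bounding hyperplane. The ends of such an edge lie strictly on opposite sides of that hyperplane, so their counts are within $J-1$ of its value.

For the last claim, let $J\ge2$ and take an edge whose ends have counts $h$ and $h+J$. Its point with count $\ell=\ell'=h+1$ can be represented only by using both ends. □

If the weights of a resource are unit-edged, bounds on its number of items can therefore stay in the master problem without weakening the Dantzig–Wolfe bound. For special weights with $q\ge3$, the loss is at most that of relaxing each bound in the pricing problem by $q-3$. By Theorem 5, the inclusion in Corollary 2 requires this margin for some special set of each size $q\ge4$.

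## 7 Conclusions

Integrality under a cardinality constraint does not limit the number of distinct weights of a knapsack. It forces the weights to be large, so that the maximum number available up to $N$ is polylogarithmic in $N$. Their differences need only satisfy the four-term condition (2), and on each such pattern the pair test is correct on all but at most two translates. When the test is wrong, the jump is at most $q-2$, and this value occurs for every $q\ge4$.

These results concern properties that hold for all multiplicities and capacities. A particular block may have unit edges even though its set of weights is not unit-edged. The weights that we construct are much larger than those of the usual benchmarks, and we make no computational claim. Theorem 5 does not cover values of $J_2$ with a prime factor below $q$.

We leave three questions open. The first is whether the second special translate of a pattern can fail to be unit-edged. The second is whether some constant $h$ has the property that a set is unit-edged whenever all its subsets of at most $h$ weights are. This would give a polynomial recognition algorithm, and our extremal sets do not exclude it. The third is the exponent in Theorem 4, which our bounds place between $1/3$ and $1$.
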